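\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}[section]
\newcommand{\td}{\,{\rm d}}
\newcommand{\ttr}{\operatorname{tr}}

\title{A short proof of the deep Ritz error estimate for the
spectral fractional Laplacian equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the error estimate
of Gu and Ng for the deep Ritz method applied to the spectral fractional
Laplacian. The estimate says that networks of width $M$ achieve the error
$O(M^{-1/2})$ in $\mathbb{H}^s(\Omega)$ if the Caffarelli-Silvestre extension
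of the solution has a Barron component. We test the minimization against one
explicit orthogonal family. A single integration by parts and Bessel's
inequality then replace the extension theorem, the trace theorem and the
passage through the extended equation. A comparison network is obtained by
adding one neuron at a time in the energy norm. The resulting constant is
explicit. Also, the same proof covers inexact minimizers and solutions with a
singular factor $y^{2s}$.
\end{abstract}

\noindent{\bf Key words.} Ritz method; Fractional Laplacian;
Caffarelli-Silvestre extension; Barron space; Error estimate

\smallskip
\noindent{\bf AMS subject classifications.} 65N15; 68T07; 41A25; 35R11

\section{Introduction}
Fractional powers of the Dirichlet Laplacian are basic models of anomalous
diffusion in bounded domains. They are nonlocal, which makes them expensive to
discretize in high dimensions. In this paper, we simplify the error analysis of
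a network-based Ritz method for these operators.

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain and $0<s<1$. We
write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and
$(\lambda_n,\phi_n)$ for the Dirichlet eigenpairs of $-\Delta$, with
$\{\phi_n\}$ an orthonormal basis. The space $\mathbb{H}^s(\Omega)$ consists of
those $V\in L^2(\Omega)$ for which
\[
\|V\|_{\mathbb{H}^s(\Omega)}^2:=\sum_{n=1}^\infty\lambda_n^s(V,\phi_n)^2<\infty.
\]
Given $f=\sum_nf_n\phi_n$ with $\sum_n\lambda_n^{-s}f_n^2<\infty$ (e.g., any
$f\in L^2(\Omega)$), the problem
\begin{equation}\label{frac}
(-\Delta)^sU=f\quad\text{in }\Omega,\qquad U=0\quad\text{on }\partial\Omega,
\end{equation}
has, by the definition of the spectral power, the solution
$U^*=\sum_n\lambda_n^{-s}f_n\phi_n\in\mathbb{H}^s(\Omega)$.

The extension of Caffarelli and Silvestre \cite{CS}, in its spectral form
\cite{ST,CDDS}, identifies $U^*$ with the values at $y=0$ of the solution of
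\begin{equation}\label{ext}
\begin{cases}
\nabla\cdot(y^\alpha\nabla u)=0&\text{in }\mathcal{D}:=\Omega\times(0,\infty),\\
-\lim_{y\to0}y^\alpha u_y=d_sf&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega\times[0,\infty),
\end{cases}
\end{equation}
where $\alpha=1-2s$ and $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)$. This local problem
has been discretized by finite elements \cite{NOS} and by enriched spectral
methods \cite{ChenShen}.

Neural networks are attractive for large $d$ because they approximate Barron
functions with an order that does not depend on $d$ \cite{Barron,EW}. Gu and Ng
\cite{GN} applied the deep Ritz method \cite{EY} to \eqref{ext}. Their main
theorem \cite[Theorem 4.3]{GN} assumes that the minimizer of the energy
functional has the form $v(x,y)h(x)e^{-\eta y}$, where $v$ is a Barron function
and $h\in H_0^1(\Omega)$ is normalized by $|h|,|\nabla h|\leq1$. It states that
a minimizer $\hat u^*$ in their class of two-layer ReLU networks of width $M$
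satisfies
\begin{equation}\label{goal}
\|\hat u^*(\cdot,0)-U^*\|_{\mathbb{H}^s(\Omega)}
\leq C(\Omega,s,\eta)\,M^{-\frac12}\|v\|_{\mathcal{B}}.
\end{equation}

The proof in \cite{GN} is the only one known to us. It first shows that the
minimization is equivalent to \eqref{ext}. Next, it approximates $v$ in an
auxiliary exponentially weighted Sobolev space by Bochner integration and
independent sampling, and transfers the bound to the energy space. Finally, it
imports three results: a nonlinear C\'ea lemma \cite{MZ}, the weighted trace
theorem and the extension theorem \cite{NOS}.

In this paper, we prove \eqref{goal} without importing any of these results.
The simplifications are the following:
\begin{itemize}
\item One identity for explicit test functions (Lemma \ref{test}) does the work
of the equivalence theorem, the extension theorem and the trace theorem. The
equation \eqref{ext} is never used, and neither is any density or completeness
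property of the weighted space.
\item The approximation is carried out in the energy norm itself by expanding
one square. No auxiliary space, vector-valued integral or independent sample is
needed.
\item The error estimate is then a single chain of inequalities. It has an
explicit constant, allows every $h\in H^1_0(\Omega)$, and does not require the
minimum over the networks to be attained.
\end{itemize}

We remark that the individual tools are known; our contribution is to reduce
\eqref{goal} to them. The integrals in Lemma \ref{test} are one-mode cases of
the formulas of Stinga and Torrea \cite[Theorem 1.1]{ST}, and trace estimates
by eigenfunction expansion appear in \cite{CDDS}. The closest form of the lemma
is the one-dimensional identity of Musina and Nazarov
\cite[Lemma 3.1 and Theorem 3.3]{MN}, which they derive from properties of
Bessel functions. The equality in Theorem \ref{energy} is the usual expansion
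behind C\'ea's lemma \cite[Proposition 4]{MZ}. As in \cite{GN}, the order
$-1/2$ comes from Maurey's averaging idea \cite{Pisier}. Applying it one term
at a time goes back to Jones \cite{Jones} and Barron \cite{Barron}; see
\cite{SHJHX} for related greedy methods for Ritz energies.

The paper is arranged as follows. In Section 2, we bound the solution error by
the excess energy. In Section 3, we construct a comparison network. In Section
4, we complete the proof of \eqref{goal} and then discuss its constant and its
hypothesis. Section 5 concludes the paper. Numbered statements of \cite{GN}
refer to the arXiv version.

\section{Minimization of Energy Functional}

\subsection{The space of weak solutions}
For $z=(x,y)\in\mathcal{D}$, we set
\[
\langle w_1,w_2\rangle:=\int_{\mathcal{D}}\nabla w_1\cdot\nabla w_2\;y^\alpha\td z,
\qquad\|w\|:=\langle w,w\rangle^{\frac12}.
\]
Let $H$ be the space of all $w$ such that $w$ and $\nabla w$ are square
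integrable with weight $y^\alpha$, $w(\cdot,y)\in H_0^1(\Omega)$ for a.e.\ $y$,
and $w(\cdot,y)\to0$ as $y\to\infty$. This is the space
$H^{1,\rm b}_{y^\alpha}(\mathcal{D})$ of \cite{GN}. The limit may be understood
either a.e.\ or in $L^2(\Omega)$.

Since $y^{-\alpha}$ is integrable near $0$, the Cauchy-Schwarz inequality gives
$\int_0^T\|w_y(\cdot,y)\|_{L^2(\Omega)}\td y<\infty$ for $w\in H$ and
$T<\infty$. Hence $\ttr w:=w(\cdot,0)$ is well defined in $L^2(\Omega)$.
Moreover, each coefficient $\xi(y)=(w(\cdot,y),\phi_n)$ is absolutely
continuous on $[0,T]$, and $\xi,\xi'$ are square integrable on $(0,\infty)$
with weight $y^\alpha$.

\begin{lemma}\label{test}
For each $n$ there exists $\Phi_n\in H$ such that
$\ttr\Phi_n=\lambda_n^{-s}\phi_n$ and
\begin{equation}\label{key}
\langle w,\Phi_n\rangle=d_s(\ttr w,\phi_n),\quad\forall w\in H.
\end{equation}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_n$ and define
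\[
p(y)=\frac1{\Gamma(s)}\int_0^\infty e^{-\lambda t-\frac{y^2}{4t}}\,t^{s-1}\td t,
\qquad
q(y)=\frac{2^{1-2s}}{\Gamma(s)}\int_0^\infty e^{-t-\frac{\lambda y^2}{4t}}\,t^{-s}\td t.
\]
By dominated convergence, $p$ and $q$ are continuous on $[0,\infty)$ and vanish
at infinity. Also, $p(0)=\lambda^{-s}$ and $q(0)=d_s$. For $y>0$,
differentiating under the integral and then substituting $t\mapsto y^2/(4t)$
gives
\begin{equation}\label{system}
p'=-y^{-\alpha}q,\qquad q'=-\lambda y^\alpha p.
\end{equation}
Therefore every locally absolutely continuous $\xi$ satisfies
\begin{equation}\label{exact}
y^\alpha(p'\xi'+\lambda p\xi)=-(q\xi)'.
\end{equation}
Taking $\xi=p$, we get
$\int_0^\infty y^\alpha(|p'|^2+\lambda p^2)\td y=q(0)p(0)<\infty$. Thus
$\Phi_n:=\phi_n(x)p(y)$ belongs to $H$ and has the stated trace.

Now take $\xi(y)=(w(\cdot,y),\phi_n)$. Since
$\int_\Omega\nabla_xw\cdot\nabla\phi_n\td x=\lambda\xi(y)$ for a.e.\ $y$,
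\[
\langle w,\Phi_n\rangle=\int_0^\infty y^\alpha(p'\xi'+\lambda p\xi)\td y
=d_s\xi(0)-\lim_{y\to\infty}q(y)\xi(y).
\]
The limit exists because the integral converges, and it is zero because
$q\xi=-y^\alpha p'\xi$ is integrable on $(0,\infty)$.
\end{proof}

By \eqref{key}, $\langle\Phi_m,\Phi_n\rangle=d_s\lambda_n^{-s}\delta_{mn}$.
Bessel's inequality for this orthogonal family reads
\begin{equation}\label{bessel}
d_s\|\ttr w\|_{\mathbb{H}^s(\Omega)}^2
=\sum_{n=1}^\infty\frac{\langle w,\Phi_n\rangle^2}{\|\Phi_n\|^2}
\leq\|w\|^2,\quad\forall w\in H.
\end{equation}

\subsection{Minimal energy functional}
The energy functional is
\[
\mathcal{I}[w]:=\tfrac12\|w\|^2-d_s(f,\ttr w),\quad w\in H,
\]
where the series $(f,\ttr w)=\sum_nf_n(\ttr w,\phi_n)$ converges by
\eqref{bessel}.

\begin{theorem}\label{energy}
Let $u^*$ minimize $\mathcal{I}$ over $H$. Then for all $w\in H$,
\begin{equation}\label{gap}
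d_s\|\ttr w-U^*\|_{\mathbb{H}^s(\Omega)}^2
\leq\|w-u^*\|^2=2\big(\mathcal{I}[w]-\mathcal{I}[u^*]\big).
\end{equation}
\end{theorem}

\begin{proof}
The quadratic polynomial $\tau\mapsto\mathcal{I}[u^*+\tau\psi]$ is minimal at
$0$, so its linear term vanishes:
\begin{equation}\label{EL}
\langle u^*,\psi\rangle=d_s(f,\ttr\psi),\quad\forall\psi\in H.
\end{equation}
Hence $\mathcal{I}[u^*+\psi]=\mathcal{I}[u^*]+\frac12\|\psi\|^2$, which is the
equality in \eqref{gap}. With $\psi=\Phi_n$, \eqref{EL} and Lemma \ref{test}
give $(\ttr u^*,\phi_n)=\lambda_n^{-s}f_n$; namely, $\ttr u^*=U^*$. The
inequality in \eqref{gap} is now \eqref{bessel} applied to $w-u^*$.
\end{proof}

\section{Neural Network Approximation}

\subsection{Barron space and the approximate class}
We recall the setting of \cite{GN}. Let $\sigma(t)=\max(t,0)$. Each
$\theta=(a,b,c)\in\mathbb{R}\times\mathbb{R}^{d+1}\times\mathbb{R}$ defines a
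neuron $\varphi_\theta(z)=a\sigma(b^Tz+c)$, and $\mathcal{F}_M$ denotes the set
of two-layer networks $\frac1M\sum_{i=1}^M\varphi_{\theta_i}$. A probability
measure $\pi$ represents $v$ if $v(z)=\mathbb{E}_\pi[\varphi_\theta(z)]$ a.e.
The Barron space $\mathcal{B}$ consists of the functions with
\[
\|v\|_{\mathcal{B}}^2:=\inf_{\pi\text{ represents }v}
\mathbb{E}_\pi\big[a^2(|b|+|c|)^2\big]<\infty.
\]
Such functions are Lipschitz, because $\varphi_\theta$ has Lipschitz constant
$|a||b|$. For $h\in H_0^1(\Omega)$, the approximate class is
\[
\mathcal{N}_{M,h}:=\left\{\hat v_1he^{-\gamma_1y}+y^{2s}\hat v_2he^{-\gamma_2y}
~\middle|~\hat v_1,\hat v_2\in\mathcal{F}_M,\ \gamma_1,\gamma_2>0\right\}.
\]

We call $\rho$ an \emph{envelope} if $\rho=h(x)e^{-\eta y}$ or
$\rho=y^{2s}h(x)e^{-\eta y}$ for some $\eta>0$. With
$R:=\max(1,\sup_{x\in\Omega}|x|)$, we set
\[
K(\rho)^2:=\int_{\mathcal{D}}(1+R^2+y^2)\big(\rho^2+|\nabla\rho|^2\big)y^\alpha\td z.
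\]
This is finite, since $y^\alpha$ and $y^{4s-2+\alpha}=y^{-\alpha}$ are
integrable near $0$. Consequently, the product of an envelope and a Lipschitz
function belongs to $H$. In particular, $\mathcal{N}_{M,h}\subset H$.

\subsection{Approximation property}
\begin{theorem}\label{approx}
Let $\rho$ be an envelope, $v\in\mathcal{B}$ and $M\geq1$. Then there exists
$\hat v\in\mathcal{F}_M$ such that
\[
\|\hat v\rho-v\rho\|\leq K(\rho)M^{-\frac12}\|v\|_{\mathcal{B}}.
\]
\end{theorem}

\begin{proof}
Write $u=v\rho$, $g_\theta=\varphi_\theta\rho$ and $K=K(\rho)$. We may assume
$\|u\|>0$, since otherwise $\hat v=0$ will do. Almost everywhere in
$\mathcal{D}$,
\[
|\nabla g_\theta|^2\leq\big(\varphi_\theta^2+|\nabla\varphi_\theta|^2\big)
\big(\rho^2+|\nabla\rho|^2\big),\qquad
\varphi_\theta^2+|\nabla\varphi_\theta|^2\leq a^2(|b|+|c|)^2(1+R^2+y^2),
\]
so $\|g_\theta\|^2\leq K^2a^2(|b|+|c|)^2$. We can therefore choose $\pi$
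representing $v$ with
\begin{equation}\label{moment}
\mathbb{E}_\pi\|g_\theta\|^2\leq K^2\|v\|_{\mathcal{B}}^2+\|u\|^2.
\end{equation}
The gradient $\nabla g_\theta=ab\,\chi_{\{b^Tz+c>0\}}\rho+\varphi_\theta\nabla\rho$
is jointly measurable in $(\theta,z)$, and \eqref{moment} allows the use of
Fubini's theorem. Testing $u=\mathbb{E}_\pi g_\theta$ against
$C_c^\infty(\mathcal{D})$ thus gives $\nabla u=\mathbb{E}_\pi\nabla g_\theta$,
and hence $\mathbb{E}_\pi\langle w,g_\theta\rangle=\langle w,u\rangle$ for all
$w\in H$. Expanding the square, we obtain
\[
\mathbb{E}_\pi\|w+g_\theta-u\|^2
=\|w\|^2+\mathbb{E}_\pi\|g_\theta\|^2-\|u\|^2
\leq\|w\|^2+K^2\|v\|_{\mathcal{B}}^2.
\]
So to any $w\in H$ we can add some $g_\theta-u$ while increasing $\|w\|^2$ by
at most $K^2\|v\|_{\mathcal{B}}^2$. Starting from $w=0$ and doing this $M$
times, we find $\theta_1,\dots,\theta_M$ with
\[
\Big\|\sum_{i=1}^M(g_{\theta_i}-u)\Big\|^2\leq MK^2\|v\|_{\mathcal{B}}^2.
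\]
It remains to divide by $M^2$ and take
$\hat v=\frac1M\sum_{i=1}^M\varphi_{\theta_i}$.
\end{proof}

\section{Ritz method and Error Estimation}

\subsection{Error estimation}
The Ritz method minimizes $\mathcal{I}$ over $\mathcal{N}_{M,h}$. We analyze it
under the hypothesis of \cite{GN}.

\begin{assum}\label{ass}
The minimizer $u^*$ of $\mathcal{I}$ over $H$ has the form $u^*=v\rho$, where
$v\in\mathcal{B}$ and $\rho=h(x)e^{-\eta y}$ with $h\in H_0^1(\Omega)$ and
$\eta>0$.
\end{assum}

For this envelope the variables in $K(\rho)$ separate, and
\begin{equation}\label{K}
K(\rho)^2=J\int_\Omega\big(|\nabla h|^2+(1+\eta^2)h^2\big)\td x,\qquad
J:=\int_0^\infty(1+R^2+y^2)e^{-2\eta y}y^\alpha\td y.
\end{equation}

\begin{theorem}\label{main}
Suppose Assumption \ref{ass} holds. Let $\delta\geq0$, and let
$\hat u^*\in\mathcal{N}_{M,h}$ satisfy
$\mathcal{I}[\hat u^*]\leq\inf_{\mathcal{N}_{M,h}}\mathcal{I}+\delta$. Then
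\begin{equation}\label{final}
d_s\|\hat u^*(\cdot,0)-U^*\|_{\mathbb{H}^s(\Omega)}^2
\leq\|\hat u^*-u^*\|^2
\leq\frac{K(\rho)^2\|v\|_{\mathcal{B}}^2}{M}+2\delta.
\end{equation}
In particular, if $|h|,|\nabla h|\leq1$ and $\hat u^*$ is a minimizer, then
\eqref{goal} holds with
\[
C(\Omega,s,\eta)=\big((2+\eta^2)\,|\Omega|\,J/d_s\big)^{\frac12}.
\]
\end{theorem}

\begin{proof}
Take $\hat v$ from Theorem \ref{approx}. Since
$\hat v\rho\in\mathcal{N}_{M,h}$, we have
$\mathcal{I}[\hat u^*]\leq\mathcal{I}[\hat v\rho]+\delta$. By Theorem
\ref{energy},
\[
d_s\|\ttr\hat u^*-U^*\|_{\mathbb{H}^s(\Omega)}^2
\leq\|\hat u^*-u^*\|^2
\leq\|\hat v\rho-u^*\|^2+2\delta
\leq\frac{K(\rho)^2\|v\|_{\mathcal{B}}^2}{M}+2\delta.
\]
The last assertion follows from \eqref{K} with $\delta=0$.
\end{proof}

This completes the proof of \cite[Theorem 4.3]{GN}. We used only that the
approximate class is a subset of $H$ containing $\hat v\rho$. Since
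$\sigma\circ\sigma=\sigma$, the theorem therefore also holds for deeper ReLU
networks of width $M$. The next two subsections are complements and are not
needed for the proof.

\subsection{The constant}
The normalization of $h$ is made in \cite{GN} immediately after their
Assumption 3.1. Some normalization is needed in \eqref{goal}, because replacing
$(v,h)$ by $(v/t,th)$ changes neither $u^*$ nor the approximate class. The
bound \eqref{final} is invariant under this change.

The intermediate result \cite[Theorem 3.1]{GN} states the bound of Theorem
\ref{approx}, for $\rho=he^{-\eta y}$ and normalized $h$, with a constant
$(8|\Omega|I_2)^{1/2}$. Here $I_2\geq J$ is explicit and remains bounded as
$\eta\to\infty$. By \eqref{K}, we recover that constant whenever
$\eta\leq\sqrt6$. For large $\eta$ it has to be corrected, because a factor
$\eta$ from the derivative of $e^{-\eta y}$ is omitted in \cite[(3.20)]{GN}.

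To see that growth in $\eta$ is necessary, take $\Omega=(-1,1)$, $h=1-|x|$,
$v=x$ and $M=1$. A single neuron $\hat v$ does not change sign, so
$|\hat v-v|\geq|x|$ for all $y$ and all $x$ in one half of $\Omega$. For such
$x$, the function $\ell(t)=(\hat v-v)(x,t/\eta)$ is affine on $[1,2]$ or on
$[2,3]$. The map $\ell\mapsto\ell'-\ell$ is injective on affine functions, so
$\int_1^3|\ell'-\ell|^2\td t\geq c_0x^2$ with an absolute constant $c_0>0$.
Keeping only the derivative in $y$, we get
\[
\|\hat v\rho-v\rho\|^2\geq\eta^{2s}\int_\Omega h^2\int_1^3
|\ell'-\ell|^2e^{-2t}t^\alpha\td t\td x\geq c_1\eta^{2s},
\]
where $c_1>0$ is independent of $\hat v$ and $\eta$. This does not affect
\eqref{goal}, whose constant may depend on $\eta$ in any way.

\subsection{Solutions with a singular component}
Assumption \ref{ass} makes no use of the singular term in $\mathcal{N}_{M,h}$.
For small $s$, this is a severe restriction.

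\begin{proposition}
If $s<\frac12$ and Assumption \ref{ass} holds, then $f=0$.
\end{proposition}

\begin{proof}
Since $v$ is Lipschitz, $\xi(y)=(u^*(\cdot,y),\phi_n)$ and $\xi'$ are bounded.
Taking $\psi=\phi_ne^{-ky}$ in \eqref{EL} and letting $k\to\infty$, we have
\[
d_sf_n=\int_0^\infty(\lambda_n\xi-k\xi')e^{-ky}y^\alpha\td y=O(k^{-\alpha}).
\]
As $\alpha>0$, it follows that $f_n=0$.
\end{proof}

Lipschitz continuity is a known obstruction to Barron regularity; see
\cite{Woj} for harmonic functions. Here it is easily avoided, because Theorem
\ref{approx} treats both envelopes alike.

\begin{corollary}
Suppose $u^*=v_1\rho_1+v_2\rho_2$, where $v_1,v_2\in\mathcal{B}$, and
$\rho_1=he^{-\eta_1y}$ and $\rho_2=y^{2s}he^{-\eta_2y}$ are envelopes. Then,
for $\hat u^*$ as in Theorem \ref{main}, \eqref{final} holds with
$K(\rho)\|v\|_{\mathcal{B}}$ replaced by
$K(\rho_1)\|v_1\|_{\mathcal{B}}+K(\rho_2)\|v_2\|_{\mathcal{B}}$.
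\end{corollary}

\begin{proof}
Apply Theorem \ref{approx} to each term, add the two bounds, and use
$\hat v_1\rho_1+\hat v_2\rho_2\in\mathcal{N}_{M,h}$ as the comparison function
in the proof of Theorem \ref{main}.
\end{proof}

This hypothesis has nonzero examples for every $s\in(0,1)$. Let $f=h=\phi_n$,
so that $u^*=\phi_np$ by Lemma \ref{test}. Choose $0<\eta<\sqrt{\lambda_n/2}$
and set
\[
\eta_1=\eta,\quad\eta_2=2\eta,\quad v_2=-\frac{d_s}{2s},\quad
v_1(y)=e^{\eta y}\Big(p(y)+\frac{d_s}{2s}y^{2s}e^{-2\eta y}\Big).
\]
Near $0$, \eqref{system} gives $q=d_s+O(y^{1+\alpha})$ and
$p''=\alpha d_sy^{2s-2}+O(1)$. The leading singularities thus cancel, and
$v_1''=O(1+y^{2s-1})$. At infinity, the arithmetic-geometric mean inequality in
the defining integrals gives $p,q=O(e^{-y\sqrt{\lambda_n/2}})$. Hence
$\int_0^\infty(1+t)|v_1''(t)|\td t<\infty$. Taylor's formula
\[
v_1(y)=v_1(0)\sigma(1)+v_1'(0)\sigma(y)+\int_0^\infty v_1''(t)\sigma(y-t)\td t,
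\quad y\geq0,
\]
now writes $v_1$ as $\int\sigma(b^Tz+c)\td\mu$ for a signed measure $\mu$ with
$\int(|b|+|c|)\td|\mu|<\infty$. Normalizing $(|b|+|c|)|\mu|$ to a probability
measure yields a representation in which $|a|(|b|+|c|)$ is constant. So $v_1$
extends to a function in $\mathcal{B}$, and the constant $v_2$ is a single
neuron.

\section{Conclusion}
In summary, the error estimate of Gu and Ng follows from two elementary facts.
The Fourier coefficients of the trace are energy inner products with an
explicit orthogonal family, and each well-chosen neuron increases the squared
accumulated error by a bounded amount. The resulting proof is self-contained,
gives an explicit constant, and also applies to the singular part of the
network structure.

As in \cite{GN}, we have worked with the exact energy functional. If a
quadrature rule approximates $\mathcal{I}$ within $\varepsilon$ both at its own
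minimizer and at the comparison network, then the same proof gives
\eqref{final} with $\delta=2\varepsilon$. Estimating $\varepsilon$ for the
combined Monte Carlo and sinc quadrature of \cite{GN} is left for future work.

\end{document}
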